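# NEWTON'S METHOD WITH A TRUST REGION CAN BE TRAPPED BY THE SADDLE POINT OF A HARMONIC CUBIC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A limit of the trust region Newton method satisfies the second order necessary conditions. We ask whether the method also avoids, from almost every start, a degenerate saddle point around which the Hessian is everywhere indefinite. For cubic forms in two variables it does, whatever constants control the radius. In higher dimensions it need not. We construct a harmonic cubic form, in a large number of variables, whose saddle point attracts an open set of starting points although all Hessians and steps are exact. Steepest descent paths reach this point only from a set of measure zero. The construction requires a condition on the constants. This condition holds for the usual radius factors (1/4, 2) and (1/2, 2) whenever the acceptance threshold is at most 2/3.

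## 1. Introduction

Sorensen [12, (3.2b)] asks that the limit of a modified Newton iteration satisfy as many necessary conditions for a minimizer as can be arranged. For the model trust region method he proves that the gradient at the limit is zero and the Hessian is positive semidefinite. The reason is that the exact solution of the subproblem responds to any negative curvature that is present. Our purpose is to find out whether this mechanism gives more than has been claimed for it.

The first case left open is a critical point at which the Hessian vanishes and the objective is a cubic form. If the form has a positive definite Hessian somewhere, then the method can approach the critical point by plain Newton steps without ever meeting negative curvature. Suppose instead that the Hessian is indefinite at every other point. By homogeneity, its negative curvature is then at least a fixed fraction of its norm. Every step lies on the boundary of the trust region and makes full use of this curvature. It is natural to expect that the method will now escape from almost every start. This would amount to a guarantee of third order for a method that uses only second derivatives.

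The second order theory was completed by Moré and Sorensen [7] and by Shultz, Schnabel, and Byrd [11]; see also [2]. It does not distinguish among critical points with a zero Hessian. Anandkumar and Ge [1] escape from such points by computing third derivatives. The attraction of unmodified Newton steps to singular points is classical [3,9], and Rieussec and Bastin [10] observe attraction to a degenerate critical point in experiments with exact Hessians. Rebjock and Boumal [8] point out that a very small negative eigenvalue can make the exact step long, and so carry the iteration away from a minimizer. We use the same sensitivity to keep the iteration near a saddle point. Counterexamples that repeat themselves after a rescaling have been built for other methods, for instance in [6] and, for a nonsmooth homogeneous function, in [5]. We have not found the present question treated.

Section 2 describes the step for a cubic form. Section 3 shows that the expectation above is correct for cubic forms in two variables. Sections 4 and 5 show that it is false in high dimensions when the constants of the method satisfy condition (4.1), even for a form that is harmonic. Throughout, the trust region is a Euclidean ball and the arithmetic is exact.

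## 2. The Trust Region Step for a Cubic Form

We consider Algorithm (3.3) of [12] with identity scaling. Its constants satisfy $0<\eta_1<\eta_2<1$ and $0<\gamma_1<1<\gamma_2$.

**Algorithm (2.1):** Given $x$ and $\Delta>0$:

1) Let $s$ be any minimizer of $\psi(s)=\nabla f(x)^Ts+\frac12s^T\nabla^2f(x)s$ subject to $\|s\|\le\Delta$. Stop if $\psi(s)=0$.
2) Put $y=x+s$, pred $=-\psi(s)$, and ared $=f(x)-f(y)$.
3) If ared/pred $<\eta_1$, put $\Delta:=\gamma_1\Delta$ and go to 1.
4) Put $x:=y$. If ared/pred $>\eta_2$, put $\Delta:=\gamma_2\Delta$. Go to 1.

The accepted points are denoted $x_0,x_1,\dots$, and the initial radius is $\Delta_0$. Let $C$ be a cubic form, that is, a homogeneous polynomial of degree three, and put $H(x)=\nabla^2C(x)$. Then $H(x)x=2\nabla C(x)$ and $x^TH(x)x=6C(x)$.

**Lemma (2.2):** Let $f=C$ and suppose $H=H(x)$ has a negative eigenvalue. Put $w=x+2s$, so that $y=(x+w)/2$. There is a $\lambda>0$ such that $H+\lambda I$ is positive semidefinite and

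$$(H+\lambda I)w=\lambda x,\qquad \|w-x\|=2\Delta. \tag{2.3}$$

Moreover $x^Tw\ge0$, and

$$\text{pred}=\tfrac34C(x)-\tfrac{\lambda}{8}w^T(x-w),\qquad \text{ared}=\text{pred}-C(s). \tag{2.4}$$

**Proof:** The model has no interior minimizer, so $\|s\|=\Delta$. By [12, Lemma (2.4)], a nonzero solution of the subproblem satisfies $(H+\lambda I)s=-\nabla C(x)$ with $H+\lambda I$ positive semidefinite. This gives (2.3) and $\lambda x^Tw=w^T(H+\lambda I)w\ge0$. Finally, $\psi(s)=(w^THw-x^THx)/8$, and the Taylor remainder is $C(s)$. □

In particular $\|y\|\ge\|x\|/2$. The next observation is the simplest instance of the behavior studied in [3,9].

**Lemma (2.5):** If $H(x_0)$ is positive definite and $\Delta_0\ge\|x_0\|/2$, then $x_k=2^{-k}x_0$.

**Proof:** The Newton step is $-x/2$. It has pred $=\frac34C(x)>0$ and ared $=\frac78C(x)$, so it is accepted and the radius grows. □

We call $C$ *harmonic* if $\operatorname{tr}H(x)=0$ for all $x$. Lemma (2.5) never applies to such a form. Moreover, the flow $\dot x=-\nabla C(x)$ then preserves volume, so the set of points that it carries to the origin has measure zero. Otherwise, by Egorov's theorem, a set of positive measure would be carried into arbitrarily small balls.

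## 3. Cubic Forms in Two Variables

Put $\phi(x)=C(x)/\|x\|^3$. Quotients of this kind are a standard tool for gradient flows [4]. In the plane, $\phi$ also decreases along accepted trust region steps of any length, provided the Hessian is everywhere indefinite and $C$ stays nonnegative.

**Lemma (3.1):** Let $C$ be a cubic form on $\mathbb R^2$ whose Hessian is indefinite at every nonzero point. Let $y$ be a trial point computed at $x$, and suppose $0\le C(y)<C(x)$. Then $\phi(y)\le\phi(x)$. Equality can hold only if $\nabla C(x)$ is parallel to $x$.

**Proof:** We may assume $\|x\|=1$. If $\|y\|\ge1$, then clearly $\phi(y)<\phi(x)$. If $y$ is a multiple of $x$, then so is $w\ne0$, and both multiples are positive. In this case $\phi(y)=\phi(x)$, and (2.3) shows that $x$ is an eigenvector of $H=H(x)$.

It remains to consider independent $x,y$ with $\|y\|<1$. By the symmetry of third derivatives, the quadratic forms $H(x)/6$ and $H(y)/6$ have matrices

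$$\begin{pmatrix}e_0&e_1\\e_1&e_2\end{pmatrix},\qquad\begin{pmatrix}e_1&e_2\\e_2&e_3\end{pmatrix}$$

in the basis $x,y$, where $e_0=C(x)>0$ and $e_3=C(y)$. Put $B=H+\lambda I$. Since $y^TBy-s^TBs=x^TBw=\lambda$, we have $6e_2\ge\lambda(1-\|y\|^2)>0$. Since

$$x^THw=\lambda(1-x^Tw)=2\lambda(1-x^Ty)>0,$$

we also have $e_1>0$. The Cauchy-Schwarz inequality for $B$ gives $\lambda^2\le(6e_0+\lambda)\lambda x^Tw$, which is the same as $x^THw\le6e_0x^Tw$. Hence $e_1\le e_0x^Ty\le e_0\|y\|$. Both matrices above have negative determinants, so

$$e_3<e_2^2/e_1<e_1^3/e_0^2\le e_0\|y\|^3.\qquad\square$$

**Theorem (3.2):** Let $C$ be a cubic form on $\mathbb R^2$ with nonzero discriminant. Fix $\Delta_0$ and any constants in Algorithm (2.1). If $H(x)$ is positive definite for some $x$, then the set of $x_0$ from which $x_k\to0$ has an interior point. Otherwise this set has measure zero.

**Proof:** The first assertion follows from Lemma (2.5). A real linear change of variables takes $C$ to either $\xi_1^3+\xi_2^3$ or $\xi_1^3-3\xi_1\xi_2^2$. Thus, if $H$ is nowhere positive definite, it is indefinite at every nonzero point and $\phi$ has six simple zeros on the unit circle. Being a trigonometric polynomial of degree three, $\phi$ then has exactly six critical points on the circle. Those with $\phi>0$ are strict local maxima. Let $E$ be the union of the three lines through the critical points.

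Suppose $x_0\ne0$ and $x_k\to0$. Then $C(x_k)$ decreases strictly to zero, so by Lemma (3.1) the values $\phi(x_k)$ decrease to a limit $\phi_\infty$. Negative curvature gives pred $\ge c_0\|x\|\Delta^2$ for some $c_0>0$. By (2.4), a rejected radius is therefore at least $c_1\|x_k\|$ for some $c_1>0$. An accepted radius is at most $c_2\|x_k\|$ for some $c_2$, because $\eta_1\,\text{pred}\le C(x_k)$. Thus the radii tend to zero, and rejections occur for infinitely many $k$. For these $k$, the accepted radius lies between $\gamma_1c_1\|x_k\|$ and $c_2\|x_k\|$.

Along a subsequence of them, $x_k/\|x_k\|\to x$ and $x_{k+1}/\|x_k\|\to y$, where $y$ is an acceptable trial point at $x$ for a positive radius. Hence $0\le C(y)<C(x)$ and $\phi(x)=\phi(y)=\phi_\infty$. By Lemma (3.1), $x$ is a critical point of $\phi$ on the circle, and so a strict local maximum. Since $\phi(x_k)\ge\phi(x)$, some iterate lies in $E$.

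The possible radii form a countable set. It is therefore enough to show that, for fixed $\Delta$, the map $x\mapsto y$ on the complement of $E$ pulls back null sets to null sets. Outside $E$ the vector $x$ is not an eigenvector of $H(x)$, so (2.3) forces $H+\lambda I$ to be nonsingular. By the implicit function theorem the map is analytic on each of the six open sectors. It moves points a distance $\Delta$, and each sector contains arbitrarily large discs. By Brouwer's theorem the image of a sector contains a disc, so by Sard's theorem the Jacobian determinant is not identically zero there. The determinant therefore vanishes only on a null set, and the result follows. □

## 4. A Self-Similar Iteration

We now prepare the example. Put $\theta_i=1-\frac34\eta_i$. We assume from here on that there is an integer $j_0\ge1$ with

$$r:=\gamma_1^{j_0}\gamma_2\in[\tfrac12,1),\qquad r^3<\theta_1\theta_2. \tag{4.1}$$

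For $(\gamma_1,\gamma_2)=(\frac14,2)$ or $(\frac12,2)$ we may take $r=\frac12$, and (4.1) then holds whenever $\eta_1\le\frac23$. If pred $=\frac34f(x)$, then a step is rejected when $f(y)/f(x)>\theta_1$, and the radius grows when $f(y)/f(x)<\theta_2$.

The idea is to perturb a sum of cubes on the positive orthant. One nearly vanishing coordinate is given slightly negative curvature. The step halves the large coordinates and spends the rest of the radius on that one, which climbs its own cube. The coordinates are arranged in a ring and take this role in turn. One further coordinate $t$ supplies the slack that is needed when $r=\frac12$.

We first fix some numbers. Take $\theta$ so slightly below $\theta_1$ that

$$\theta_2<\theta<\theta_1,\qquad r^3/\theta<\theta_2,\qquad \tfrac18+\gamma_1^{-3}(\theta-\tfrac18)>\theta_1. \tag{4.2}$$

For $T,\mu>0$ put

$$D_\mu(T)=\frac T2\Big(1+\frac{\mu}{T+\mu}\Big).$$

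For $q\in(r,1)$, the equations $D_a(1)=q$ and $D_b(q)=r$ define $a,b>0$. As $q\to1$ we have $a\to\infty$, while $b$ stays bounded. Put $\bar S=(q/r-1)^2$, and fix $q$ so that $a\ge4b$ and $\Gamma:=\bar S-4(1-q)^2>0$. Put $p=1/(4r)$, $\bar v=\sqrt3/2$ and $A=4a$. Fix $\zeta$ with

$$\frac{A+4+b}{A+4+5b/4}<\zeta<1.$$

Six more parameters are chosen in the order $\sigma,\delta,L,\tau,\alpha,n$.

The number $\sigma>0$ is small. The map $T\mapsto D_b(D_a(T))/r$ is increasing and fixes 1, and its quotient by $T$ is strictly decreasing. It therefore takes $[1-\sigma,1+\sigma]$ into the interior of this interval. Choose $0<\delta\le\min(\sigma,1/100)$ so that this remains true when $a$ and $b$ suffer relative errors of at most $\delta$.

Put $\beta_j=(A+3)\zeta^{j-1}$ for $1\le j\le L$, and $\beta_{L+1}=(3+4a/b)\beta_L$. Choose $L$ so large that

$$\beta_{L+1}\le\delta b/4. \tag{4.3}$$

Next take $0<\tau\le\sigma$ small, then $\alpha>0$ small, and finally $n$ large with $N=n+L+2$ even. Put

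$$\bar\omega=(4r^2-1+\tau^2\Gamma)^{1/2},\qquad\bar u=p\bar\omega,\qquad F=\frac{c\bar u^3+\bar v^3}{6(1-p^3)},\qquad\varepsilon=(c\bar u+\bar v)p^n,$$

where $c>0$ is determined by

$$c\bar\omega^3/(48F)=\theta-\tfrac18. \tag{4.4}$$

This equation has a solution because its left side increases with $c$ from $0$ to $8r^3-\frac18\ge\frac78$.

Constants implied by $O(\cdot)$ may depend on every parameter except $n$. We write $o(1)$ for a quantity that can be made arbitrarily small, with $\sigma,\delta,L$ fixed, by taking $\tau$ small and then $n$ large.

The variables are $x=(u,v,t)$, with $u,v\in\mathbb R^N$ indexed modulo $N$. We call $u_i$ and $v_i$ the *ring coordinates of age* $i$, for $0\le i<N$. In this section $x_m$ denotes a typical ring coordinate. We put $c_m=c$ if it belongs to $u$, and $c_m=1$ if it belongs to $v$.

Let $h_0=0$ and $2rh_{j+1}=h_j+b$ for $0\le j<L$. Let $h_{L+1}=-a$ for coordinates of $u$, and $h_{L+1}=-2b$ for coordinates of $v$. To a ring coordinate $x_m$ of age $i$ we attach the linear form

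$$\ell_m(x)=\frac1{\bar v}\sum_{j=1}^{L+1}(h_j-ph_{j-1})\,v_{i+L+2-j},$$

which involves only $v_{i+1},\dots,v_{i+L+1}$. Define

$$P(x)=\frac16\sum_mc_mx_m^3+\frac\varepsilon2\sum_m\ell_m(x)x_m^2+\frac{\varepsilon}{6\tau}t^3. \tag{4.5}$$

This cubic form is invariant under the shift $R$ that increases every age by one modulo $N$.

Let $K$ be the compact set defined by the following conditions.

(i) $T:=t/\tau$ satisfies $|T-1|\le\sigma$.

(ii) $\|u\|^2+\|v\|^2=1-\tau^2S$ with $|S-\bar S|\le\sigma^{1/2}$.

(iii) For $0\le i\le n$,

$$(1-\sigma^{1/3})\bar up^i\le u_i\le(1+\sigma^{1/3})\bar up^i+A\varepsilon/c,$$

$$(1-\tau)\bar vp^i\le v_i\le(1+\tau)\bar vp^i+A\varepsilon.$$

(iv) For $1\le j\le L+1$, the coordinates of age $n+j$ satisfy $\alpha^{j+1}\le c_mx_m/\varepsilon\le\beta_j$.

The set $K$ is not empty. Indeed, $\bar u^2+\bar v^2=1-p^2+p^2\tau^2\Gamma$. We may therefore meet (ii) with $u_i=\bar up^i$ and $v_i=\chi\bar vp^i$ for $i\le n$, where $\chi-1$ is of order $\tau^2$.

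On $K$, every coordinate of age $i$ lies between two positive multiples of $p^i$ that do not depend on $n$. For a coordinate of age $n+j$ the sum defining $\ell_m$ telescopes, and

$$\ell_m(x)=h_j+o(1),\qquad 0\le j\le L+1. \tag{4.6}$$

The next lemma solves the subproblem. It singles out one ring coordinate $x_*$, and $\partial_*$ denotes the corresponding partial derivative. "Of order one" means bounded above and away from zero, independently of $n$.

**Lemma (4.7):** Let $x$ have positive entries with sum $O(1)$, and let $H=\nabla^2P(x)$. Assume the following.

(a) $x_*=O(\varepsilon)$, the coordinates occurring in $\ell_*$ are of order one, and $x_{m'}=O(x_m)$ whenever $x_m$ occurs in $\ell_{m'}$.

(b) The numbers $\mu=-H_{**}/\varepsilon$ and $\omega^2=4\Delta^2-\|u\|^2-\|v\|^2-4\tau^2(T-D_\mu(T))^2$ are positive and of order one.

(c) Every other ring coordinate is either *free* or *small*. Free means that $\ell_m(x)=O(x_m)$ and $\partial_*\ell_m=0$. Small means that $x_m=O(\varepsilon)$ and $\ell_m(x)\ge-\frac34\mu$.

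Then, with $\omega>0$, every solution of the subproblem has $\lambda=\varepsilon\mu+O(\varepsilon^2)$, $w_*=\omega+O(\varepsilon)$, $y_t=\tau D_{\lambda/\varepsilon}(T)$, and

$$w_m=x_m\,\frac{\mu-\omega\,\partial_*\ell_m+O(\varepsilon)}{c_mx_m/\varepsilon+\ell_m(x)+\mu},\qquad m\ne *. \tag{4.8}$$

The ring part of $y$ has squared norm $\Delta^2-(t-y_t)^2+O(\varepsilon)$, and

$$\text{pred}=\tfrac34P(x)+O(\varepsilon),\qquad P(y)=\tfrac18P(x)+\tfrac1{48}c_*\omega^3+O(\varepsilon). \tag{4.9}$$

**Proof:** The $t$ component of (2.3) gives the formula for $y_t$. The other components read

$$(c_mx_m+\varepsilon\ell_m(x)+\lambda)w_m=x_m(\lambda-\varepsilon\ell_m(w))-\varepsilon\sum_{m'}x_{m'}w_{m'}\partial_m\ell_{m'}. \tag{4.10}$$

The sum has $O(1)$ nonzero terms. Semidefiniteness gives $\lambda\ge\varepsilon\mu$, and (2.3) gives $w_*=O(1)$.

Let $W$ be the largest $|w_m|$ over ring coordinates $m\ne*$. For these $m$, assumption (a) shows that the right side of (4.10) is

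$$x_m\big(\lambda-\varepsilon w_*\partial_*\ell_m+O(\varepsilon W+\varepsilon^2)\big).$$

By (c), the coefficient on the left is at least $\frac12c_mx_m+\frac14\lambda$. Thus $W=O(\lambda+\varepsilon W)$, and so $W=O(\lambda)$. It follows that $0<w_m<2x_m$ for free coordinates, and $w_m=O(x_m)$ for small ones.

For $m=*$, equation (4.10) now becomes

$$(\lambda-\varepsilon\mu)w_*=\lambda x_*(1+O(\varepsilon)). \tag{4.11}$$

Hence $w_*>0$. Since $T-D_\mu(T)$ is positive and decreases with $\mu$, the equation $\|w-x\|=2\Delta$ gives $(w_*-x_*)^2\ge\omega^2-O(\varepsilon)$. Thus $w_*$ is of order one, and (4.11) gives $\lambda=\varepsilon\mu+O(\varepsilon^2)$. Now $W=O(\varepsilon)$, so the norm equation gives $w_*=\omega+O(\varepsilon)$, and (4.8) follows.

The statement about the ring part of $y$ follows from $y_m^2=s_m^2+x_mw_m$. Finally, (4.9) follows from (2.4) and (4.5). □

**Lemma (4.12):** Apply Algorithm (2.1) to $P$, starting from $x\in K$ with $\Delta=\gamma_2$. The first $j_0$ trials are rejected. A step of length $r$ to a point $x'$ is then accepted, and the radius is unchanged. A second step of length $r$ to a point $x''$ is accepted at once, and the radius becomes $r\gamma_2$. All comparisons with $\eta_1$ and $\eta_2$ are strict, and $Rx''/r$ lies in the interior of $K$. Moreover, $|\lambda/\varepsilon-a|<\delta a$ in every trial at $x$, and $|\lambda/\varepsilon-b|<\delta b$ at $x'$.

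**Proof:** At $x$ we apply Lemma (4.7) with $x_*=u_{N-1}$. Coordinates of age less than $n$ are free, and by (4.6) the others are small. By (4.3) and (4.6), we have $\mu=a-g+o(1)$ with $0<g\le\delta b/4$. For $\Delta=r$,

$$\omega^2=4r^2-1+\tau^2\big[S-4(T-D_\mu(T))^2\big].$$

The bracket differs from $\Gamma$ by at most a constant times $\sigma^{1/2}$, where the constant depends only on $r$ and $q$. A bound of the same form therefore holds for $|\omega/\bar\omega-1|$. Similarly, (iii) bounds $|P(x)/F-1|$ by a constant times $\sigma^{1/3}$. By (4.4) and (4.9), a small $\sigma$ makes $P(y)/P(x)$ as close to $\theta$ as we wish.

The earlier trials have $\Delta\ge r/\gamma_1$, which multiplies $\omega$ by at least $1/\gamma_1$. By (4.2) they are rejected, while the trial with $\Delta=r$ is accepted without expansion.

By (4.8), this step multiplies each ring coordinate other than $u_{N-1}$ by a factor in $[\frac12,2]$. The factor is at most $1+o(1)$ except for $v_{N-1}$. The coordinate $u_{N-1}$ becomes of order one. Also $\ell_m(x')=\frac12\ell_m(x)+O(\varepsilon)$, since $\ell_m$ involves only $v$.

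At $x'$ we apply Lemma (4.7) with $x_*=v_{N-1}$. The coordinate $u_{N-1}$ is now free. We have

$$\mu=b':=b-g+o(1),\qquad 0<g\le\delta b/2,$$

and $|\omega^2-3r^2|\le4\tau^2+O(\varepsilon)$. Let $x''$ be the trial point. We check that $Rx''/r$ satisfies (i)-(iv) strictly.

Condition (i) follows from the choice of $\delta$. For (ii), the new value of $S$ is $(t'-t'')^2/(r\tau)^2+O(\varepsilon)$. This differs from $\bar S$ by at most a constant times $\sigma$.

In (iii), the new $u_0$ is $p$ times the first value of $\omega$, and the new $v_0$ is $1/(2r)$ times the second, up to $O(\varepsilon)$. Their relative deviations from $\bar u$ and $\bar v$ are of order $\sigma^{1/2}$ and $\tau^2$, so both lie strictly within their bounds. A coordinate of age $i<n$ becomes $p(x_m+w_m+2w_m')$, where $w$ and $w'$ belong to the two steps. By (4.8),

$$0<c_m(w_m+2w_m')<(2a+4b)\varepsilon<A\varepsilon.$$

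Since $p\le\frac12$, this gives (iii) at age $i+1$.

For (iv), consider a coordinate of age $n+j$ with $0\le j\le L$. Let $g,g',g''$ be its values of $c_mx_m/\varepsilon$ at $x$, $x'$ and $x''/r$. Then $\frac12g\le g'\le(1+o(1))g$. In the second step, $\omega\,\partial_*\ell_m=2rh_{j+1}-\frac12h_j+o(1)$. Thus (4.8) gives

$$g''=\frac{g'}{2r}\cdot\frac{g'+2b'+h_j-2rh_{j+1}+o(1)}{g'+b'+\frac12h_j+o(1)}.$$

For $j<L$ the numerator is $g'+2b'-b+o(1)$, which lies between $b/2$ and $g'+b'+o(1)$. There are three cases.

- If $j=0$, then (iii) and the definition of $\varepsilon$ give $g\le A+2$. Hence $g''<\beta_1$.
- If $1\le j<L$, then $h_j\ge b/2$ and $g'\le A+4$. Hence $g''<\zeta g\le\beta_{j+1}$.
- If $j=L$, then $0<-2rh_{L+1}\le2a$. Hence $g''<(3+4a/b)g\le\beta_{L+1}$.

In each case $g''/g$ has a positive lower bound independent of $\alpha$ and $n$. So does $g$ itself when $j=0$. Taking $\alpha$ below these bounds gives the lower inequalities in (iv).

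Finally, $Rx''/r\in K$ implies that $P(x'')/F$ is close to $r^3$. Thus $P(x'')/P(x')$ is close to $r^3/\theta<\theta_2$. The second step is therefore accepted, and the radius grows. □

## 5. Convergence to a Harmonic Saddle Point

The form $P$ is not harmonic. We shall cancel its Laplacian by adding variables whose curvature alternates in sign along the iteration. Each added variable may grow during one cycle of Lemma (4.12), but it is nearly annihilated during the next.

**Theorem (5.1):** Let the constants of Algorithm (2.1) satisfy (4.1). Then there are a dimension $d$, a harmonic cubic form $C$ on $\mathbb R^d$, and a nonempty open set $U\subset\mathbb R^d$ with the following properties.

(i) The Hessian of $C$ is indefinite at every nonzero point.

(ii) For every $\Delta_0>0$ and $x_0\in\Delta_0U$, every sequence produced by the algorithm for $f=C$ converges to the origin.

(iii) The same conclusion holds, for all sufficiently small $\Delta_0$, for any three times continuously differentiable $f$ such that $\nabla f(0)=0$, $\nabla^2f(0)=0$, and the cubic Taylor term of $f$ is sufficiently close to $C$.

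**Proof:** Put $\bar h=2b/(2r+1)$. Then $\frac23b<\bar h\le b$ and $r\bar h=b-\frac12\bar h$. Define the linear forms

$$\kappa(x)=\frac{\varepsilon\bar h(1+p)}{\bar v}\sum_{i=0}^{N-1}(-1)^iv_i,\qquad\kappa_\pm(x)=\pm\kappa(x)-\frac{\operatorname{tr}\nabla^2P(x)}{2M}.$$

The integer $M$ is chosen after $n$. It is so large that the last term is $\varepsilon\cdot o(1)$ at all the points occurring in Lemma (4.12). For $z_+,z_-\in\mathbb R^M$ put

$$C(x,z_+,z_-)=P(x)+\tfrac12\kappa_+(x)\|z_+\|^2+\tfrac12\kappa_-(x)\|z_-\|^2.$$

The Laplacian of $C$ is $\operatorname{tr}\nabla^2P+M(\kappa_++\kappa_-)=0$. The diagonal entries $c_mx_m+\varepsilon\ell_m(x)$ and $\varepsilon t/\tau$ of its Hessian all vanish only if $x=0$, because $\varepsilon$ is small. The mixed blocks $z_\pm\nabla\kappa_\pm^T$ vanish only if $z_\pm=0$. A nonzero symmetric matrix with zero trace is indefinite, which proves (i).

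Since $N$ is even, $\kappa(Rx)=-\kappa(x)$. Thus $C$ is invariant under the orthogonal map

$$Q(x,z_+,z_-)=(Rx,z_-,z_+).$$

At the points $x,x',x''$ of Lemma (4.12), the values of $\kappa_\pm/\varepsilon$ are, up to $o(1)$,

$$\pm\bar h,\qquad\pm\tfrac12\bar h,\qquad\mp r\bar h. \tag{5.2}$$

The $z_\pm$ components of (2.3) read $(\kappa_\pm(x)+\lambda)w_{z_\pm}=(\lambda-\kappa_\pm(w))z_\pm$. In both steps, the bound $\lambda\ge-H_{**}$ together with (5.2) shows that the coefficient on the left is positive. Therefore a step from $x$ to $y$ multiplies $z_\pm$ by exactly

$$1-\frac{\kappa_\pm(y)}{\kappa_\pm(x)+\lambda}. \tag{5.3}$$

In particular, if $z_\pm=0$, then the iteration for $C$ is the one described in Lemma (4.12).

We evaluate (5.3) along that iteration. In the first step both factors lie in $[0.8,1.2]$, since $\bar h\le a/4$. In the second step put $b'=\lambda/\varepsilon$. Up to $o(1)$, the factors for $z_+$ and $z_-$ are respectively

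$$1+\frac{b-\bar h/2}{b'+\bar h/2}\qquad\text{and}\qquad\frac{b'-b}{b'-\bar h/2}.$$

The first lies between 1 and 2, and the second has magnitude less than $3\delta$. After both steps and division by $r$, the vector $z_+$ has thus been multiplied by less than $5$ in magnitude, and $z_-$ by less than $1/5$. The map $Q$ then exchanges them.

Let $K_\nu$ be the set where $x\in K$, $\|z_+\|\le\nu$ and $\|z_-\|\le5\nu$. We claim that the following holds for small $\nu>0$.

(5.4) From any point of $K_\nu$, with radius $\gamma_2$, the algorithm makes the decisions of Lemma (4.12) with strict comparisons. The map $Q/r$ takes the second accepted point into the interior of $K_\nu$.

If not, take a sequence of failures with $\nu\to0$. The points, steps and multipliers in the first $j_0+2$ trials are bounded. A limit of solutions of subproblems solves the limiting subproblem. Proceeding trial by trial, we obtain a subsequence that converges to an iteration with $z_\pm=0$. Lemma (4.12) gives strict inequalities for the decisions and for the $x$ part of this iteration. The factors (5.3) converge to those estimated above. Hence the late members of the subsequence are not failures, which proves (5.4).

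The algorithm commutes with orthogonal changes of variables, and with a common rescaling of the variables and the radius. By induction, a start in $(\Delta_0/\gamma_2)K_\nu$ gives

$$x_{2j}\in\rho_jQ^{-j}K_\nu,\qquad\rho_j=r^j\Delta_0/\gamma_2.$$

The radii tend to zero as well. This proves (ii), with $U$ the interior of $K_\nu/\gamma_2$.

With $\nu$ fixed, the same compactness argument extends (5.4) to any function whose values and first two derivatives are sufficiently close to those of $C$ on a large fixed ball. Under the hypotheses of (iii), the rescaled functions

$$X\mapsto\rho_j^{-3}\big(f(\rho_jQ^{-j}X)-f(0)\big),\qquad j=0,1,2,\dots$$

are all this close to $C$ once $\Delta_0$ is small. The induction then proves (iii). □

A nonzero cubic form is unbounded below, but this plays no part in the result. Part (iii) applies to $f(X)=C(X)+\|X\|^4$, a polynomial with compact level sets that satisfies the hypotheses of Theorem (4.11) of [12]. The conclusion of that theorem holds at the origin, which is nevertheless not a local minimizer.

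## 6. Conclusions

For cubic forms in two variables with nonzero discriminant, the trust region method is trapped from a set of positive measure exactly when plain Newton steps can approach the saddle point through a region of convexity. Under condition (4.1), this criterion fails in high dimensions. Negative curvature can be present at every iterate and be used optimally by every step, while an open set of starts still converges to the saddle point. The long steps along directions of weak negative curvature are themselves what keeps the objective above its critical value.

We have not estimated the dimension in Theorem (5.1), and the least dimension in which a harmonic cubic can trap the method remains open. Constants that violate (4.1), in particular those with $\gamma_1\gamma_2<\frac12$, are not covered. It would be of interest to know whether any choice of constants avoids all harmonic cubic saddle points from almost every start.
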